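# LIMITS OF SCALING IN INEXACT NEWTON METHODS WITH EUCLIDEAN RESIDUAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact Newton methods with a constant forcing term $\theta$, where errors are measured in an arbitrary norm on $\mathbb R^N$ and scaled residuals in the Euclidean norm. Let $d$ be the Banach–Mazur distance between the two norms. For every norm we construct one system with Lipschitz Jacobian for which no prescribed sequence of scaling matrices guarantees a convergence radius larger than $O((1+\theta d)^{-2}\log^2N)$. For $\theta$ bounded away from one, this is sharp up to the logarithmic factor. In the 1-norm and the maximum norm, bounds on the derivatives up to order $m$ change the optimal exponent from $2$ to $m/(m-1)$. The gain is achieved by a scaling adapted to the higher derivatives, and it is missed by natural scaling.

*Mathematics Subject Classification.* Primary 65H10.

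*Key words and phrases.* Inexact Newton methods, scaled residual control, radius of convergence, Banach–Mazur distance.

## 1. INTRODUCTION

Let $x^*$ be a solution of

$$F(x)=0, \tag{1}$$

where $F$ maps an open subset of $\mathbb R^N$ into $\mathbb R^N$, $N\ge2$, and $F'(x^*)$ is nonsingular. Errors are measured in an arbitrary norm $\|\cdot\|$, while $|\cdot|$ denotes the Euclidean norm. Given $x_0$, a forcing term $0<\theta<1$ and invertible matrices $P_k$, the process to be examined is the following.

*For $k=0,1,2,\dots$, accept any step $s_k$ with*

$$B_ks_k=-F(x_k)+r_k,\qquad |P_kr_k|\le\theta\,|P_kF(x_k)|, \tag{2}$$

*and move to $x_{k+1}=x_k+s_k$.*

The choice $B_k=F'(x_k)$ gives the inexact Newton method, and $B_k=F'(x_0)$ the modified one.

Local convergence without scaling was established by Dembo, Eisenstat and Steihaug [1], and an affine invariant theory was given by Ypma [2]. Morini [3] analyzed the scaled control with $\|\cdot\|$ in place of $|\cdot|$, and obtained linear convergence in an arbitrary norm when $\theta\operatorname{cond}(P_kB_k)$ is uniformly below one. In that theory the best choice is *natural scaling*, $P_k=B_k^{-1}$. It admits every $\theta<1$, with a radius of convergence that involves neither $N$ nor the geometry of the norm. The Lipschitz hypothesis was later weakened in [4] and [5], where the restriction on the forcing terms and the use of a single norm are retained.

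One motivation for the matrices $P_k$ in [3] is preconditioning. A preconditioned Krylov solver, however, normally monitors the Euclidean norm of the scaled residual, as in (2), even when the Lipschitz condition on $F'$ is natural in another norm. The results above then cover only $\theta<1/d$, where $d$ is the Banach–Mazur distance between the norms. For the maximum norm this means $\theta<N^{-1/2}$. It is remarked in [3] that the restriction on the forcing terms may be pessimistic, and that scaling can relax it. We ask how much can be gained when the scaling is chosen with full knowledge of $F$.

Our main result is a construction for an arbitrary norm. It gives one mapping in the class of [3], with Lipschitz constant one, such that for *every* prescribed sequence $\{P_k\}$ the process (2) can fail from a point at distance $O((1+\theta d)^{-2}\log^2N)$ from $x^*$. The same holds if each $P_k$ is computed from $B_0,\dots,B_k$. A constant scaling attains a radius of order $(1-\theta)(1+\theta d)^{-2}$, so the exponent is exact.

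For smoother mappings the answer changes. In the 1-norm and the maximum norm, with bounds on the derivatives up to order $m$ and $\theta$ bounded away from one, the radius guaranteed by the best prescribed scaling has order

$$(1+\theta\sqrt N)^{-m/(m-1)},$$

up to a factor $\log N$. For quadratic mappings its order is exactly $(1+\theta\sqrt N)^{-1}$, whereas natural scaling can give only $O(\theta^{-2}N^{-1})$.

As in [3], convergence is required for all residuals that pass the test. No particular linear solver is assumed.

## 2. PRELIMINARIES

We first fix the classes of mappings and see what [3] yields for (2). Let $S(x^*,\delta)$ be the closed ball of $\|\cdot\|$ with center $x^*$ and radius $\delta$. Matrices and multilinear maps carry the subordinate norms, and $\log$ is taken to base 2.

**Definition 2.1.** Let $\Lambda>0$ and let $m\ge2$ be an integer. The class $\mathcal F_m(\Lambda)$ consists of the mappings $F$ of class $C^{m-1}$ on a neighborhood of $S(x^*,1/\Lambda)$ such that $F(x^*)=0$, $F'(x^*)$ is nonsingular, and

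$$\|F'(x^*)^{-1}(F^{(j)}(x)-F^{(j)}(y))\|\le j!\,\Lambda^j\|x-y\|,\qquad 1\le j<m, \tag{3}$$

for $x,y\in S(x^*,1/\Lambda)$. We put $\mathcal F_\infty(\Lambda)=\bigcap_m\mathcal F_m(\Lambda)$, and

$$\beta=\frac m{m-1}\quad(m<\infty),\qquad \beta=1\quad(m=\infty).$$

Condition (3) with $j=1$ implies that $x^*$ is the only zero in $S(x^*,1/\Lambda)$. Thus $\mathcal F_2(\Lambda)$ is the class $\mathcal F(\omega,\Lambda^*)$ of [3] with $\Lambda^*=\Lambda$ and $\omega=1/\Lambda$. Its quadratic members belong to $\mathcal F_\infty(\Lambda)$.

**Definition 2.2.** The *radius of convergence* of (2) is the supremum of the numbers $\delta$ with the following property: for every $x_0\in S(x^*,\delta)$ and every choice of residuals allowed by (2), the iterates remain in the domain of $F$, the matrices $B_k$ are nonsingular, and $x_k\to x^*$. We denote by $\delta^*(F)$ the supremum of this radius over all prescribed sequences $\{P_k\}$. Such a sequence may depend on $F$, $\theta$ and the norm, but not on the iterates.

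Replacing $F$ by $x\mapsto\Lambda F'(x^*)^{-1}F(x^*+x/\Lambda)$ and $P_k$ by $P_kF'(x^*)$ multiplies the radius by $\Lambda$. In the proofs we therefore take

$$x^*=0,\qquad F'(0)=I,\qquad\Lambda=1. \tag{4}$$

The Banach–Mazur distance $d$ is the least $D$ for which some matrix $W$ satisfies

$$|Wx|\le\|x\|\le D\,|Wx|\qquad\text{for all }x. \tag{5}$$

One has $1\le d\le\sqrt N$, and $d=N^{|1/2-1/p|}$ for the $p$-norm ([6]).

For natural scaling, Theorem 3.1 of [3] and the remarks after it give the following result, which is also contained in [5].

**Theorem 2.1** ([3], [5]). *Let $F\in\mathcal F_2(\Lambda)$ and $B_k=F'(x_k)$. If $\|B_k^{-1}r_k\|\le\nu\|B_k^{-1}F(x_k)\|$ for all $k$, with $\nu<1$, the iterates converge to $x^*$ whenever*

$$\|x_0-x^*\|<\frac{2(1-\nu)}{(3-\nu)\Lambda}.$$

The control in (2) implies the hypothesis of this theorem with $\nu=\theta\sup_k\kappa(P_kB_k)$, where

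$$\kappa(M)=\max_{x\ne0}\frac{|Mx|}{\|x\|}\ \max_{x\ne0}\frac{\|x\|}{|Mx|}.$$

The minimum of $\kappa$ is $d$. Hence this argument gives no information for $\theta d\ge1$, whatever scaling is used.

We shall need two known facts about norms. The first is John's description of the ellipsoid of least volume containing the unit ball. Put

$$\mathcal C=\operatorname{conv}\{xx^T:\|x\|\le1\}.$$

This is a compact convex set of positive semidefinite matrices, and it contains $0$.

**Lemma 2.1** (John; see [6]). *There is a positive definite $\Sigma_0\in N\mathcal C$ with $x^T\Sigma_0^{-1}x\le\|x\|^2$ for all $x$.*

The second is Ader's characterization of the optimal matrices in (5), in the form proved by Grundbacher and Kobos.

**Lemma 2.2** ([7], Th. 1.2). *Let (5) hold with $D=d$. There are finitely many vectors $u_i$, and at most $N(N+1)/2$ vectors $v_j$, with*

$$|Wu_i|=|Wv_j|=1,\qquad\|u_i\|=d,\qquad\|v_j\|=1,$$

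*and positive weights with $\sum a_i=\sum b_j=1$, such that*

$$\sum_ia_iu_iu_i^T=\sum_jb_jv_jv_j^T. \tag{6}$$

Whenever (5) holds we write $\langle x,y\rangle=(Wx)^TWy$. If $|Wu|=1$ and $\|u\|=D$, then

$$D\,|\langle u,x\rangle|\le\|x\|\qquad\text{for all }x. \tag{7}$$

Indeed, take a linear functional $f$ with $f(u)=D$ and $|f(x)|\le\|x\|\le D|Wx|$. The equality case of the Cauchy–Schwarz inequality gives $f=D\langle u,\cdot\rangle$.

Finally, for $n$ a power of two, $H$ denotes the Sylvester–Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$, and satisfies $H^2=nI$. Its columns $h_0,\dots,h_{n-1}$ form a group under the componentwise product: $h_i\circ h_j=h_{i\oplus j}$, where $\oplus$ is binary addition without carry. We identify $\mathbb R^n$ with the span of the first $n$ coordinate vectors $e_0,\dots,e_{n-1}$ of $\mathbb R^N$.

## 3. SCALINGS ADAPTED TO THE MAPPING

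From now on, every statement applies to both $B_k=F'(x_k)$ and $B_k=F'(x_0)$.

Passing from $\|\cdot\|$ to the Euclidean norm of Lemma 2.1 can enlarge the norm of a $j$-linear map by at most a factor $N^{j/2}$. The next lemma saves a factor $\sqrt N$, apart from constants, by adapting the Euclidean norm to the maps. Related renormings for linear operators are due to Johnson and Jones [8] and to Ando and Shih [9]. The matrix iteration in the proof resembles the one for Gramians of quadratic control systems [10].

**Lemma 3.1.** *For each $j\ge2$ let $Q_j:(\mathbb R^N)^j\to\mathbb R^N$ be $j$-linear with $\|Q_j\|\le1$. There is a matrix $W$ that satisfies (5) with $D=\sqrt{6N}$ and, for all $j\ge2$ and all $z_1,\dots,z_j$,*

$$|WQ_j(z_1,\dots,z_j)|\le D^{j-1}|Wz_1|\cdots|Wz_j|. \tag{8}$$

*Proof.* Regard $Q_j$ as an $N\times N^j$ matrix acting on Kronecker products, and set $\Psi_j(\Sigma)=Q_j\Sigma^{\otimes j}Q_j^T$. On positive semidefinite matrices, $\Psi_j$ is monotone for the semidefinite order $\preceq$.

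Suppose $\Sigma=a\sum_ic_ix_ix_i^T$, with convex weights $c_i$ and $\|x_i\|\le1$. Then $a^{-j}\Psi_j(\Sigma)$ is a convex combination of matrices $yy^T$ with $y=Q_j(x_{i_1},\dots,x_{i_j})$, and $\|y\|\le1$. Thus $\Psi_j(a\mathcal C)\subset a^j\mathcal C$.

Starting from the matrix $\Sigma_0$ of Lemma 2.1, define

$$\Sigma_{l+1}=\Sigma_0+\sum_{j\ge2}(6N)^{1-j}\Psi_j(\Sigma_l).$$

Since

$$N+\sum_{j\ge2}(6N)^{1-j}(2N)^j=2N,$$

induction shows that the series converge and that $\Sigma_l\in2N\mathcal C$. By monotonicity, $\Sigma_l$ increases to a limit $\Sigma\in2N\mathcal C$, and

$$\Sigma\succeq\Sigma_0,\qquad \Psi_j(\Sigma)\preceq(6N)^{j-1}\Sigma\quad(j\ge2).$$

Let $W=\Sigma^{-1/2}$. The first inequality gives $|Wx|\le\|x\|$. If $f$ has dual norm one, then $f^T\Sigma f\le2N$, so $|f^Tx|\le\sqrt{2N}\,|Wx|$. This proves (5).

Finally, the matrix $M=WQ_j(W^{-1})^{\otimes j}$ satisfies $MM^T=W\Psi_j(\Sigma)W\preceq(6N)^{j-1}I$. Applying $M$ to $Wz_1\otimes\dots\otimes Wz_j$ gives (8). $\square$

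**Theorem 3.1.** *Let $F\in\mathcal F_m(\Lambda)$, $2\le m\le\infty$. Put $D=d$ if $m=2$ and $D=\sqrt{6N}$ otherwise, and let $\chi=1+2\theta D$. There is an invertible matrix $W$ with the following property. If $P_k=WF'(x^*)^{-1}$ for all $k$ and*

$$\|x_0-x^*\|\le\frac{1-\theta}{9\Lambda\chi^{\beta}}, \tag{9}$$

*then the iterates of (2) are well defined and*

$$\|x_k-x^*\|\le\chi\,\alpha^k\|x_0-x^*\|,\qquad\alpha=1-\frac{(1-\theta)^2}{16}. \tag{10}$$

*Proof.* Assume (4). Set $Q_j=F^{(j)}(0)/(j-1)!$ for $2\le j<m$, and $Q_j=0$ for $j\ge m$. By (3), $\|Q_j\|\le1$. For $\|x\|<1$, Taylor's formula gives

$$F'(x)z=z+\sum_{2\le j<m}Q_j(x,\dots,x,z)+E(x)z,\qquad\|E(x)\|\le\|x\|^{m-1}, \tag{11}$$

with $E=0$ if $m=\infty$. For $m=2$ take $W$ satisfying (5) with $D=d$. Otherwise take $W$ from Lemma 3.1. In both cases (5) and (8) hold.

Let $t=2\theta/(1+\theta)<1$, and introduce the interpolation norm

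$$[\![x]\!]=\min\{\|a\|+t^{-1}|Wb|:\ a+b=x\}.$$

From (5) and $tD\le\chi$ we have

$$|Wx|\le[\![x]\!]\le\min\{\|x\|,\,t^{-1}|Wx|\},\qquad\|x\|\le\chi[\![x]\!]. \tag{12}$$

We claim that $[\![Q_j]\!]\le\chi^{j-1}$. By multilinearity it suffices to consider arguments $z_i$ each of which satisfies $\|z_i\|\le1$ or $|Wz_i|\le t$. All of them have $\|z_i\|\le\chi$. If at least one is of the first kind, then $\|Q_j(z_1,\dots,z_j)\|\le\chi^{j-1}$. If all are of the second kind, (8) gives

$$t^{-1}|WQ_j(z_1,\dots,z_j)|\le(tD)^{j-1}\le\chi^{j-1}.$$

In either case the claim follows from (12). For finite $m$, (11) and (12) also give

$$[\![E(x)]\!]\le\chi^m[\![x]\!]^{m-1}=(\chi^\beta[\![x]\!])^{m-1}.$$

Let $\Omega=\{x:\chi^\beta[\![x]\!]\le(1-\theta)/9\}$. This convex set contains $x_0$ and lies in $S(0,1/9)$. On $\Omega$, (11) yields

$$[\![F'(x)-I]\!]\le\sum_{j\ge1}\Big(\frac{1-\theta}9\Big)^j\le\frac{1-\theta}8=:\varepsilon,$$

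and hence $[\![F(x)-x]\!]\le\varepsilon[\![x]\!]$.

Suppose $x_k\in\Omega$. Then $[\![B_k-I]\!]\le\varepsilon$, so $B_k$ is nonsingular. Since $\theta/t=1-4\varepsilon$, (2) and (12) imply

$$[\![r_k]\!]\le\frac\theta t\,|WF(x_k)|\le(1-4\varepsilon)(1+\varepsilon)[\![x_k]\!].$$

From $B_kx_{k+1}=B_kx_k-F(x_k)+r_k$ we obtain

$$[\![x_{k+1}]\!]\le\frac{2\varepsilon+(1-4\varepsilon)(1+\varepsilon)}{1-\varepsilon}[\![x_k]\!]\le(1-4\varepsilon^2)[\![x_k]\!]=\alpha[\![x_k]\!].$$

Thus the iterates stay in $\Omega$, and (12) gives (10). $\square$

For $m=2$ the theorem amounts to a change of norm, and $W$ does not depend on $F$. For $m\ge3$, $W$ is built from higher derivatives at $x^*$, so we obtain an existence result rather than an algorithm. The improved exponent cannot be reached by a fixed rule that sees only the Jacobian.

**Theorem 3.2.** *Suppose $d\ge2$, and let $\Pi$ be any function from invertible matrices to invertible matrices. There is a quadratic $F\in\mathcal F_\infty(\Lambda)$ for which (2) with $P_k=\Pi(B_k)$ has radius of convergence at most $15/(\Lambda\theta^2d^2)$.*

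*Proof.* Let $W$ be the positive multiple of $\Pi(I)$ with $\max_{x\ne0}|Wx|/\|x\|=1$, and put $D=\max_{x\ne0}\|x\|/|Wx|\ge d$. Choose $u,v$ with $|Wu|=|Wv|=1$, $\|u\|=D$ and $\|v\|=1$. Define

$$\ell(x)=\frac D2\big(\langle u,x\rangle-\langle u,v\rangle\langle v,x\rangle\big),\qquad F(x)=x-\tfrac12\ell(x)^2v.$$

By (7), $|\langle u,v\rangle|\le1/D$ and $|\ell(x)|\le\|x\|$. Hence $F\in\mathcal F_\infty(1)$. Moreover, $\ell(v)=0$ and $\ell(u)\ge3d/8$.

Put $\delta=2/(\theta\ell(u))^2<15/(\theta d)^2$, and start at $x_0=\delta v$. At $x=\pm\delta v$ we have $F(x)=x$ and $F'(x)=I$. The residual $\theta\delta u$ is therefore accepted there, and it leads to the point $\theta\delta u$. From that point the exact Newton step leads to

$$-\tfrac12\ell(\theta\delta u)^2v=-\delta v,$$

and the exact modified step leads to $\delta v$. Repeating these two steps gives a sequence that does not tend to $0$. $\square$

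Consider the maximum norm with $\theta$ fixed. Natural scaling minimizes both $\operatorname{cond}(P_kB_k)$ and $\kappa(P_kB_k)$. Nevertheless, for the corresponding mapping of Theorem 3.2 it gives a radius $O(1/N)$, while Theorem 3.1 gives a radius of order at least $1/\sqrt N$ for the same mapping. The latter order is the best possible for quadratic systems.

**Theorem 3.3.** *For the 1-norm and for the maximum norm there is a quadratic $F\in\mathcal F_\infty(\Lambda)$ with*

$$\delta^*(F)\le\frac9{\Lambda(1+\theta\sqrt N)}.$$

*Proof.* Let $n$ be the largest power of two not exceeding $N$, and let $G(z)=z-\frac12z\circ z$ on $\mathbb R^n$. On the first $n$ coordinates, set $F(x)=G(x)$ for the maximum norm and $F(x)=H^{-1}G(Hx)$ for the 1-norm. Let $F$ be the identity on the other coordinates. In both cases $\|F''\|=1$. For the 1-norm this follows from $F''(e_i,e_j)=-e_{i\oplus j}$.

Put $z=x$ in the first case and $z=Hx$ in the second. Restricted to $\mathbb R^n$, the process becomes (2) for $G$, with an initial control $|Pr_0|\le\theta|PG(z_0)|$ for some prescribed matrix $P$. The points $z=\pm\delta h_j$ correspond to points $x$ of norm $\delta$. Since $G'(h_0)=0$, the radius is at most one.

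Suppose that $\delta=5/(\theta\sqrt n)<1$. From $\sum_j|Ph_j|^2=n\sum_i|Pe_i|^2$ we find $i,j$ with $|Ph_j|\ge\sqrt n\,|Pe_i|$. Since $G(\delta h_j)-G(-\delta h_j)=2\delta h_j$, one of the points $z_0=\pm\delta h_j$ satisfies

$$\theta|PG(z_0)|\ge\theta\delta|Ph_j|\ge5|Pe_i|.$$

Let $\zeta=\pm\delta$ be its $i$-th coordinate. The residual

$$r_0=\big(2(1-\zeta)+\tfrac12\delta^2\big)e_i$$

is accepted, and it makes the $i$-th coordinate of $z_1$ equal to $2$. This is a zero of the $i$-th equation, and subsequent exact steps do not change it.

The radius is thus at most $\min\{1,8/(\theta\sqrt N)\}\le9/(1+\theta\sqrt N)$. $\square$

## 4. A BOUND VALID FOR ALL SCALINGS

The mapping of Theorem 3.2 exploits one pair of directions, and a suitable scaling protects against it. To defeat all scalings with a single mapping, we need many widely separated residuals, enough of which pass any Euclidean test.

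**Definition 4.1.** Let $q$ be a positive even integer and $R>0$. A *$(q,R)$-system* consists of finitely many vectors $v_j$ with $\|v_j\|=1$, pairwise disjoint nonempty finite sets $Y_j\subset\mathbb R^N\setminus\{0\}$ with the same indices, and a matrix $T$ with $N$ columns, such that:

(i) for every $N\times N$ matrix $P$ and every $j$,
$$\min_{y\in Y_j}|Py|\le\max_i|Pv_i|;$$

(ii) $\|Tx\|_q\le\|x\|$ for all $x$;

(iii) $\|T(y-y')\|_q\ge R$ for any two distinct points $y,y'$ of $\{0\}\cup\bigcup_jY_j$.

Here $\|\cdot\|_q$ is the usual $q$-norm. For the $p$-norms such systems can be written down.

**Lemma 4.1.** *The $p$-norm has a $(q,d/4)$-system. For $1<p<\infty$ one can take for $q$ the least even integer not smaller than $\max\{p,p'\}$, where $1/p+1/p'=1$. For $p=1,\infty$ one can take the least even integer not smaller than $\log N$.*

*Proof.* Let $n$ be the largest power of two not exceeding $N$, and put $\gamma=n^{|1/2-1/p|}\ge d/\sqrt2$. Let $Z_0=\{e_0,\dots,e_{n-1}\}$ and

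$$Z_j=\{(e_i\pm e_{i\oplus j})/\sqrt2:\ 0\le i<i\oplus j<n\},\qquad1\le j<n.$$

Each $Z_j$ is an orthonormal basis of $\mathbb R^n$, and these bases are disjoint. Any two distinct points of $\{0\}\cup\bigcup_j Z_j$ differ by at least $1/\sqrt2$ in some coordinate. Write $\bar x$ for the first $n$ coordinates of $x$, and set

$$\begin{aligned}
v_j&=n^{-1/p}h_j,& Y_j&=\gamma Z_j,& Tx&=\tfrac12\bar x&&(p\ge2),\\
v_j&=e_j,& Y_j&=n^{-1/2}HZ_j,& Tx&=\tfrac12n^{-1/p'}H\bar x&&(p<2).
\end{aligned}$$

In each case $\{v_i\}$ and $Y_j$ are orthogonal bases of $\mathbb R^n$ whose vectors all have the same Euclidean length. Hence $\sum_{y\in Y_j}|Py|^2=\sum_i|Pv_i|^2$, which gives (i).

Next, $\|Tx\|_{\max\{p,p'\}}\le\frac12\|x\|_p$. For $p<2$ this follows by Riesz–Thorin interpolation between $\|Hz\|_\infty\le\|z\|_1$ and $|Hz|=\sqrt n\,|z|$. Property (ii) follows, where for $p=1,\infty$ we use $n^{1/q}\le2$.

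Finally, $TY_j=\frac12\gamma Z_j$, and $\gamma/(2\sqrt2)\ge d/4$ gives (iii). $\square$

For an arbitrary norm we use sums of the vectors $u_i$ of Lemma 2.2.

**Lemma 4.2.** *If $d\ge48\log N$, there is a $(q,R)$-system with $q\le12\log N$ and $R=d/(23\sqrt{\log N})$.*

*Proof.* Take $W,u_i,v_j,a_i,b_j$ from Lemma 2.2. As in the proof of [7, Cor. 2.2], (6) and (7) give, for every $i$,

$$\sum_{i'}a_{i'}\langle u_i,u_{i'}\rangle^2=\sum_jb_j\langle u_i,v_j\rangle^2\le d^{-2}. \tag{13}$$

Let $K$ be the power of two with $8\log N\le K<16\log N$. Then $K\le d/3$. Since $N\ge d^2\ge48^2$, we also have $K\ge16$. Consequently $2^{K/2}\ge K^2$ and $2^{K/2}\ge N^4$, so that

$$2^K\ge K^2N^4. \tag{14}$$

Form a random $N\times K$ matrix $U$ whose columns are independent and equal to $u_i$ with probability $a_i$. Let $\Gamma$ be the Gram matrix of its columns for $\langle\cdot,\cdot\rangle$. Call $U$ *good* if $\|\Gamma-I\|_F\le1/2$, in the Frobenius norm. By (13),

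$$\mathbb E\|\Gamma-I\|_F^2\le K^2/d^2\le1/9.$$

Markov's inequality shows that $U$ is good with probability at least $1/2$. The conditional expectation of $UU^T$, given that $U$ is good, is therefore $\preceq2K\sum_ia_iu_iu_i^T$. By Carathéodory's theorem and (6), there are at most $N(N+1)/2+1\le N^2$ good matrices $U_l$, and convex weights $c_l$, with

$$\sum_lc_lU_lU_l^T\preceq2K\sum_jb_jv_jv_j^T. \tag{15}$$

For a good $U$ we claim that

$$\|U\sigma-U\sigma'\|\ge d\qquad\text{for distinct }\sigma,\sigma'\in\{-1,1\}^K. \tag{16}$$

The vector $w=(\sigma-\sigma')/2$ has entries $0,\pm1$. Thus

$$\tfrac12|w|^2\le w^T\Gamma w\le\|w\|_1\|\Gamma w\|_\infty=|w|^2\|\Gamma w\|_\infty.$$

Some column $u$ of $U$ therefore satisfies $|\langle u,Uw\rangle|\ge1/2$. By (7), $\|Uw\|\ge d/2$, which is (16).

The columns of the Hadamard matrix of order $K$ form a subgroup of $\{-1,1\}^K$. It has $2^K/K$ cosets, and every coset $A$ satisfies

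$$\frac1K\sum_{\sigma\in A}\sigma\sigma^T=I. \tag{17}$$

We now build a list of points, beginning with the origin. There are at most $N^4$ pairs $(j,l)$. For each pair in turn, choose a coset $A_{jl}$ such that every point $U_l\sigma$, $\sigma\in A_{jl}$, has distance at least $d/2$ from all points already listed. Append these $K$ points to the list.

Such a coset always exists. By (16), a listed point has distance less than $d/2$ from at most one $U_l\sigma$, so it excludes at most one coset. Before each choice the list has fewer than $KN^4$ points, while (14) provides at least $KN^4$ cosets.

By construction and (16), all points in the final list have mutual distances at least $d/2$. Define

$$Y_j=\bigcup_l\{(2K)^{-1/2}U_l\sigma:\ \sigma\in A_{jl}\}.$$

For any $P$, (17) and (15) give

$$\min_{y\in Y_j}|Py|^2\le\sum_l\frac{c_l}{K}\sum_{\sigma\in A_{jl}}\frac{|PU_l\sigma|^2}{2K}=\frac1{2K}\sum_lc_l\|PU_l\|_F^2\le\sum_ib_i|Pv_i|^2.$$

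This proves (i).

The set $\{0\}\cup\bigcup_j Y_j$ has at most $1+KN^4\le N^5$ points. For each pair $y\ne y'$ in it, choose a functional $f$ of dual norm one with $f(y-y')=\|y-y'\|$, and take $f/2$ as a row of $T$. There are at most $N^{10}$ rows. If $q$ is the least even integer not smaller than $10\log N$, then (ii) holds. Finally,

$$\|T(y-y')\|_q\ge\frac12\|y-y'\|\ge\frac d{4\sqrt{2K}}\ge\frac d{23\sqrt{\log N}},$$

which is (iii). $\square$

We also need the standard smoothness estimate for the $q$-norm.

**Lemma 4.3.** *For every positive even $q$ and every dimension $M$ there is a $C^\infty$ function $\varphi:\mathbb R^M\to\mathbb R$, equal to $1$ for $\|z\|_q\le1/8$ and to $0$ for $\|z\|_q\ge1/4$, with the following property. For $j\ge1$, the norm of $\varphi^{(j)}(z)$ subordinate to $\|\cdot\|_q$ is at most $C_jq^{j-1}$, where $C_j$ depends only on $j$.*

*Proof.* Let $s(z)=\sum_iz_i^q$. For $z\ne0$, Hölder's inequality gives $\|s^{(j)}(z)\|\le s(z)(q/\|z\|_q)^j$. By the chain rule, the $j$-th derivative of $\ln\|z\|_q=q^{-1}\ln s(z)$ is bounded on $\{\|z\|_q\ge1/8\}$ by $q^{j-1}$ times a constant depending only on $j$.

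Fix a smooth function $\psi$ equal to $1$ on $(-\infty,-\ln8]$ and to $0$ on $[-\ln4,\infty)$. Set $\varphi(z)=\psi(\ln\|z\|_q)$ and $\varphi(0)=1$. A second application of the chain rule gives the estimate. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let an arbitrary norm on $\mathbb R^N$, an integer $m\ge2$, $\Lambda>0$ and $0<\theta<1$ be given. There is a mapping $F\in\mathcal F_m(\Lambda)$, of class $C^\infty$ on $\mathbb R^N$, such that for every prescribed sequence $\{P_k\}$ the process (2) admits iterates that do not converge to $x^*$, although*

$$\|x_0-x^*\|\le\frac{C\log^2N}{\Lambda(1+\theta d)^{m/(m-1)}}. \tag{18}$$

*The constant $C$ depends only on $m$. The conclusion holds, with the same $F$, for every rule that determines $P_k$ from $k$ and $B_0,\dots,B_k$.*

*For the 1-norm and the maximum norm, $\log^2N$ can be replaced by $\log N$. For the $p$-norm with $1<p<\infty$, it can be replaced by a constant depending only on $p$.*

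*Proof.* First suppose that we have a $(q,R)$-system with $\theta R\ge2$. With $\varphi$ from Lemma 4.3, define

$$g(x)=\sum_j\sum_{y\in Y_j}\varphi\Big(\frac{T(x-y)}R\Big)v_j.$$

By (iii), the terms have pairwise disjoint closed supports. Together with (ii), this shows that:

- $g=v_j$ near each point of $Y_j$;
- $g=0$ near each point of $S(0,R/2)$;
- $\|g^{(j)}(x)\|\le C_jq^{j-1}R^{-j}$ for all $x$ and all $j\ge1$.

Put $\hat C=\max\{1,C_2,\dots,C_m\}$ and

$$\delta=\hat Cq(\theta R)^{-m/(m-1)},\qquad F(x)=x-\delta\,g\Big(\frac x{\theta\delta}\Big). \tag{19}$$

Then $F(0)=0$ and $F'(0)=I$. For $2\le j\le m$,

$$\|F^{(j)}(x)\|\le C_j\Big(\frac q\delta\Big)^{j-1}(\theta R)^{-j}=C_j\hat C^{1-j}(\theta R)^{(j-m)/(m-1)}\le1.$$

Hence $F\in\mathcal F_m(1)$. Since $1/\theta\le R/2$, we also have

$$F(\delta v_i)=\delta v_i,\qquad F(\theta\delta y)=\theta\delta y-\delta v_j\quad(y\in Y_j), \tag{20}$$

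and $F'=I$ at all these points.

Let $\{P_k\}$ be given, and let $i(k)$ be an index maximizing $|P_kv_i|$. Start at $x_0=\delta v_{i(0)}$. Suppose that $k$ is even and $x_k=\delta v_{i(k)}$. By (i), there is a point $y\in Y_{i(k+2)}$ with

$$|P_ky|\le|P_kv_{i(k)}|.$$

The residual $r_k=\theta\delta y$ is therefore accepted. Taking next $r_{k+1}=0$, we obtain from (20)

$$x_{k+1}=\theta\delta y,\qquad x_{k+2}=\delta v_{i(k+2)}.$$

Thus $\|x_k\|=\delta$ for every even $k$.

Along this sequence $B_k=I$ for all $k$, for both methods. If $P_k=\Pi_k(B_0,\dots,B_k)$, it suffices to apply the argument to the prescribed matrices $\Pi_k(I,\dots,I)$.

It remains to compare $\delta$ with (18). The systems of Lemmata 4.1 and 4.2 have $R\le d$, so $\theta R\ge2$ implies $1+\theta d\le\frac32\theta d$. Since $\beta\le2$, (19) gives

$$\delta\le\tfrac94\,\hat Cq\,(d/R)^2(1+\theta d)^{-\beta}.$$

Substituting the values of $q$ and $R$ proves the stated bounds whenever the relevant lemma applies and $\theta R\ge2$.

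In the remaining cases, $1+\theta d\le49\log N$ for a general norm, and $1+\theta d\le9$ for a $p$-norm. After enlarging $C$, the asserted bound on $\|x_0\|$ is then at least $2$. Choose $v$ with $\|v\|=1$ and a functional $f$ of dual norm one with $f(v)=1$. The mapping $F(x)=x-\frac12f(x)^2v$ belongs to $\mathcal F_\infty(1)$ and vanishes at $2v$. The constant sequence $x_k=2v$ satisfies (2) for every scaling. $\square$

To collect the results, let

$$\rho_m=\inf\{\Lambda\,\delta^*(F):F\in\mathcal F_m(\Lambda)\}.$$

This is the normalized radius that can be guaranteed when the scaling sequence is optimized separately for each mapping.

**Corollary 4.1.** *Let $0<\theta\le\bar\theta<1$. There are positive constants $c$, depending only on $\bar\theta$, and $C$, depending only on $m$, such that the following hold.*

(a) *For every norm,*

$$\frac c{(1+\theta d)^2}\le\rho_2\le\frac{C\log^2N}{(1+\theta d)^2}.$$

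*For the $p$-norm with $1<p<\infty$, a constant depending on $p$ replaces $\log^2N$.*

(b) *For the 1-norm and the maximum norm, and $2\le m<\infty$,*

$$\frac c{(1+\theta\sqrt N)^{m/(m-1)}}\le\rho_m\le\frac{C\log N}{(1+\theta\sqrt N)^{m/(m-1)}},$$

*while*

$$\frac c{1+\theta\sqrt N}\le\rho_\infty\le\frac9{1+\theta\sqrt N}.$$

*Proof.* The lower bounds follow from Theorem 3.1, and the upper bounds from Theorems 4.1 and 3.3. $\square$

Part (a) shows how far the theory of [3] extends to Euclidean controls. A radius comparable to that of Newton's method can be guaranteed on $\mathcal F_2(\Lambda)$ only if $\theta d=O(\log N)$. For a fixed $1<p<\infty$ it requires $\theta d=O(1)$. Apart from these factors, no prescribed scaling relaxes the restriction $\theta d<1$ found in Section 2. The loss is due to the norm in the residual test: for the very mappings of Theorem 4.1, Theorem 2.1 gives the radius $2(1-\theta)/((3-\theta)\Lambda)$ when the naturally scaled residual is measured in $\|\cdot\|$.

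The proof of Theorem 3.1 also covers variable forcing terms $\theta_k\le\theta$, and the examples remain valid for $\theta_k\ge\theta$. Scalings that depend on the right-hand side $F(x_k)$ are not covered by our upper bounds. Such scalings can conceal an arbitrarily small tolerance. For instance, with $w=F(x_k)/|F(x_k)|$ and $P_k=I-(1-\varepsilon)ww^T$, the component of $r_k$ orthogonal to $w$ is at most $\varepsilon\theta|F(x_k)|$.

We have not determined whether the logarithmic factors in Corollary 4.1 are necessary, nor the order of $\rho_m$ for $m\ge3$ when $d$ is much smaller than $\sqrt N$.
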